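# ALTERNATING DIAGONAL-AUGMENTED QUASI-NEWTON TRAINING OF FACTORIZATION MACHINES CAN TAKE DOUBLY EXPONENTIALLY MANY PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorization machines are often trained by passing over the features and solving a convex problem for each latent vector. Mokhtari and Ingber proposed the Diagonal-Augmented BFGS (DA-BFGS) method to accelerate these inner solves. We show that the number of passes can be doubly exponential, even when the inner problems are solved exactly. We construct a dataset with $n$ features, fewer than $2n^2$ samples and entries in $\{0,\pm1\}$. The loss is logistic or squared, the regularization weight is of order $n^{-3}$, and only the latent vectors are learned. For every rank and every start with latent vectors of norm at most $1/(50n)$, cyclic training in exact arithmetic needs $2^{2^{n/2-O(\log\log n)}}$ passes to halve the optimality gap of the zero model. The bound holds whenever each inner solve does at least as well as one DA-BFGS iteration with Armijo constant at most $1/4$. For the squared loss, the exponent $n/2$ is sharp on this dataset. For rank at least two, the objective has no spurious local minima, and gradient descent from a small random start needs only polynomially many iterations with high probability.

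***Index Terms*—** Factorization machines, alternating minimization, quasi-Newton methods, lower bounds

## 1. INTRODUCTION

A factorization machine (FM) of rank $k$ assigns a latent vector $\mathbf v_i\in\mathbb R^k$ to each of $n$ features [1, 2]. Following [3], we learn only these vectors, and we fix the bias and the linear weights at zero. The score of a sample $\mathbf x\in\mathbb R^n$ is then $\widehat y(\mathbf x)=\sum_{i<i'}x_ix_{i'}\mathbf v_i^T\mathbf v_{i'}$. Given $N$ labeled samples and a loss $\ell$, training means minimizing

$$F(\mathbf V):=\frac1N\sum_{s=1}^N\ell\big(\widehat y(\mathbf x_s),y_s\big)+\frac\mu2\|\mathbf V\|^2, \tag{1}$$

where $\|\mathbf V\|^2=\sum_i\|\mathbf v_i\|^2$.

The function $F$ is not convex, but it is strongly convex in each $\mathbf v_i$ separately [2, 4]. Alternating minimization uses this fact by updating one vector at a time. Mokhtari and Ingber [3] carry out the updates with DA-BFGS, a quasi-Newton method that uses the exact diagonal of the Hessian. Their linear and superlinear rates apply to a single update. It is natural to ask whether DA-BFGS, or a still more accurate inner solver, gives a useful rate for the training procedure as a whole.

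Existing theory does not settle this question. General results for multi-convex problems give convergence to a stationary point [5]. Linear rates of recovery are known for modified alternating schemes on randomly distributed features [6, 7]. Convex formulations admit global guarantees, but they are solved by different algorithms [8, 9]. On the negative side, factorized matrix completion can have exponentially many spurious local minima [10], which trap local methods in general. Iteratively reweighted least squares can fail because a coordinate becomes exactly zero [11].

The closest lower bounds concern gradient methods on other problems. Du et al. [12] build a function on which gradient descent visits a sequence of saddle points and needs exponential time. We borrow their idea that waiting at one saddle lengthens the wait at the next. A superlinear recursion between waiting times, leading to a doubly exponential bound, appears in the work of Li et al. [13] on softmax policy gradient. We know of no earlier superpolynomial lower bound for alternating FM training that holds on a whole ball of starting points and in the absence of spurious local minima.

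In this paper we prove such a bound, and it is doubly exponential. It applies to small initializations and to DA-BFGS with any positive number of iterations per update. The cause is the accuracy of the first DA-BFGS step, which nearly erases latent vectors that will be needed later. We first specify the inner solvers that are covered (Section 2) and construct the dataset (Section 3). We then establish the lower bound and its sharpness, and compare with gradient descent (Section 4). Concrete consequences (Section 5) and the limits of the results (Section 6) follow. All proofs are given in Section 7.

## 2. ALTERNATING MINIMIZATION

We consider labels $y=\pm1$ with either the squared loss $\frac12(t-y)^2$ or the logistic loss $\ln(1+e^{-yt})$. Both have the form

$$\ell(t,y)=\ell(0,y)+\kappa\,(\psi(t)-yt). \tag{2}$$

For the squared loss, $\kappa=1$ and $\psi(t)=t^2/2$. For the logistic loss, $\kappa=1/2$ and $\psi(t)=2\ln\cosh(t/2)$. In both cases $\psi$ is even, $\psi(0)=0$, and

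$$0\le\psi''\le1,\qquad \psi''\ge\tfrac13\ \text{ on }[-1,1],\qquad \psi(t)-t\ge-\tfrac32 . \tag{3}$$

A *visit* to a feature replaces its latent vector $\mathbf v$ by a vector $\mathbf v^+$ and leaves the others fixed. A *pass* visits every feature once. In the *cyclic order*, each pass visits $1,\dots,n$ in turn.

Let $\varphi$ be the objective as a function of the visited vector. DA-BFGS approximates the inverse Hessian of $\varphi$ by the inverse of the Hessian diagonal plus a correction, which is initialized at zero [3, Algorithm 1]. Its first iterate is therefore

$$\tilde{\mathbf v}=\mathbf v+\gamma\mathbf p,\qquad \mathbf p=-\mathbf B^{-1}\nabla\varphi(\mathbf v), \tag{4}$$

where $\mathbf B$ is the diagonal part of $\nabla^2\varphi(\mathbf v)$. The stepsize $\gamma$ is found by backtracking from $1$ until

$$\varphi(\mathbf v+\gamma\mathbf p)\le\varphi(\mathbf v)+c_1\gamma\,\nabla\varphi(\mathbf v)^T\mathbf p. \tag{5}$$

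We take $0<c_1\le1/4$, which includes the customary value $10^{-4}$. The first iterate of Newton's method is given by the same formulas with $\mathbf B=\nabla^2\varphi(\mathbf v)$.

We call a visit *admissible* if $\varphi(\mathbf v^+)\le\varphi(\tilde{\mathbf v})$ for at least one of these two choices of $\mathbf B$. Exact minimization of $\varphi$ is admissible. So is any positive number of iterations of DA-BFGS, whatever its safeguard thresholds, because its later iterations only decrease $\varphi$. The same holds for Newton's method and for BFGS initialized with the Hessian diagonal, under the line search (5). These are the three solvers compared in the FM experiment of [3].

## 3. MAIN RESULT

In this section we construct the hard dataset. Let $n=2m$ with $m\ge7$. Group the features into $m$ pairs, and write $\mathbf a_j,\mathbf b_j$ for the latent vectors of pair $j$. Number the features so that the cyclic order is $\mathbf a_m,\mathbf b_m,\dots,\mathbf a_1,\mathbf b_1$. The samples are listed below, and all unlisted entries are zero.

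- One sample has entries $(1,1)$ on pair $1$ and label $+1$.
- For each $j<m$, two patterns link pair $j$ to pair $j+1$. Their entries on $(\mathbf a_j,\mathbf b_j,\mathbf a_{j+1},\mathbf b_{j+1})$ are $(1,1,1,-1)$ and $(1,1,-1,1)$. Each pattern occurs $2m$ times with label $+1$ and $2m$ times with label $-1$.

Thus $N=1+8m(m-1)<2n^2$. We set

$$R:=4m,\qquad \lambda:=\frac1{10m},\qquad \mu:=\frac{\kappa\lambda}{N}.$$

To write out the objective, define

$$X_j:=\mathbf a_j^T\mathbf b_j,\qquad C_j:=(\mathbf a_j+\mathbf b_j)^T(\mathbf a_{j+1}-\mathbf b_{j+1}).$$

The two linking patterns have scores $X_j-X_{j+1}\pm C_j$. By (2), the normalized objective $f:=(N/\kappa)(F-F(\mathbf 0))$ equals $E(X,C)+\frac\lambda2\|\mathbf V\|^2$, where

$$E(X,C):=\psi(X_1)-X_1+R\sum_{j=1}^{m-1}\sum_{\pm}\psi(X_j-X_{j+1}\pm C_j). \tag{6}$$

Replacing $F$ by $f$ does not change which visits are admissible, so we work with $f$. Let $F^*$ and $f^*$ be the minimum values. The *halving time* $T_{1/2}$ is the index of the first pass in which

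$$F(\mathbf V)-F^*\le\tfrac12\big(F(\mathbf 0)-F^*\big), \tag{7}$$

or equivalently $f(\mathbf V)\le f^*/2$.

For the squared loss and $C=0$, the function (6) is a chain quadratic of the kind used in first-order lower bounds [14]. The factorization of $X_j$ corresponds to the product parametrization of the lasso in [15].

The two opposite patterns make $f$ invariant under a change of sign of any one pair. As a result, the neighbors of a pair can enlarge it only by a bounded factor per pass. Informally, the pairs must then grow one after another. While pair $j$ spends $T$ passes growing from size $e^{-T}$, the inner solver multiplies pair $j+1$ by about $e^{-T}$ in every pass. Pair $j+1$ then needs about $T^2$ passes to recover. The next section makes this precise.

## 4. CONVERGENCE ANALYSIS

All statements concern the dataset of Section 3 in exact arithmetic. Unless we say otherwise, they hold for both losses and every rank $k\ge1$. We use the following conditions.

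**Assumption 1** *Every initial latent vector has norm at most $1/(50n)$.*

**Assumption 2** *Every visit is admissible.*

The first lemma shows that the error cannot be halved while the last pair is small.

**Lemma 1** *We have $-\frac32\le f^*\le-\frac25$, and $f(\mathbf V)\ge-\frac3{16}-X_m$ for all $\mathbf V$. A start satisfying Assumption 1 has $f\le\frac12$. Every point with $f\le\frac12$ has $\|\mathbf V\|^2\le4/\lambda$.*

To measure the sizes of the pairs, define

$$r:=\sqrt{\frac{\lambda}{100R}},\qquad u_j:=\frac{\max\{\|\mathbf a_j\|,\|\mathbf b_j\|\}}{r},\qquad M_j:=\max_{i\ge j}u_i,$$

with $u_{m+1}=M_{m+1}=0$. Since $r^2=1/(1000n^2)$, Assumption 1 gives $M_1\le2/3$ at the start. Admissible visits do not increase $f$. Under both assumptions, Lemma 1 therefore gives

$$u_j^2\le\Gamma:=\frac{4}{\lambda r^2}=20000\,n^3 \tag{8}$$

at all times. The next lemma describes the effect of a single visit.

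**Lemma 2** *Let $j\ge2$. An admissible visit to $\mathbf a_j$ or $\mathbf b_j$ returns a vector with*

$$\|\mathbf v^+\|/r\le\max\{u_{j-1},u_j,u_{j+1}\}^2\,u_j, \tag{9}$$

*where the right side is evaluated just before the visit.*

By (8) and (9), a pair grows by a factor of at most $\Gamma$ per visit. The factor by which it shrinks has no such limit. This asymmetry squares the waiting time from each pair to the next.

**Lemma 3** *Suppose that Assumptions 1 and 2 hold, with any order of visits in each pass. Let $2\le j\le m$, and let $T$ be a positive integer. If $M_j\le\Gamma^{-4T}$ at the start of a pass, then $M_j\le1$ throughout the next $T$ passes, and $M_{j+1}\le\Gamma^{-4T^2}$ at their end.*

Applying Lemma 3 along the chain leads to the lower bound.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $t_0:=\lceil\log_3(20\ln\Gamma)\rceil=O(\log\log n)$.*

*(a) In the cyclic order,*

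$$T_{1/2}>2^{2^{\,n/2-t_0-1}}. \tag{10}$$

*(b) If each pass uses an independent uniformly random order, then $T_{1/2}>2^{2^{\,n/2-o(n)}}$ with probability at least $1-e^{-\Omega(\sqrt n)}$.*

*(c) If the initial norms are at most $r\Gamma^{-8}=\Theta(n^{-25})$, then $T_{1/2}>2^{2^{\,n/2-2}}$ for all orders, including adaptively chosen ones.*

Theorem 1 shows that the global linear rate of [3] has no useful counterpart for the passes. Indeed, suppose that the error after $t$ cyclic passes is at most $\rho^t$ times the initial error. By Lemma 1, the initial error in $f$ is at most $\frac94|f^*|$. Hence $1-\rho<2/T$, where $T$ is the right side of (10).

The next theorem shows that the exponent $n/2$ cannot be increased for this dataset.

**Theorem 2** *Consider the squared loss, $k\ge2$, and exact minimization in the cyclic order. Let $\sigma=1/(50n)$, and start from $\mathbf a_j=\mathbf b_j=\sigma\mathbf e_1$ for odd $j$ and $\mathbf a_j=\mathbf b_j=\sigma\mathbf e_2$ for even $j$. Then $T_{1/2}$ is finite, and*

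$$\big|\log_2\log_2T_{1/2}-n/2\big|=O(\log\log n).$$

Assumption 2 excludes visits that perform no iteration, as can happen under an absolute stopping tolerance. The following proposition shows that such a tolerance can make the delay permanent.

**Proposition 1** *Use the cyclic order. Suppose that a visit is skipped when the gradient of $f$ in the visited vector has norm at most $\mathrm{tol}$, and is admissible otherwise. Let all initial norms be at most $\sigma\le1/(50n)$, with $\|\mathbf a_m\|,\|\mathbf b_m\|\ge\sigma/2$. If*

$$\lambda\Gamma\sigma^3/r^2\le\mathrm{tol}<\lambda\sigma/4,$$

*then $T_{1/2}=\infty$.*

Finally, we show that the objective itself is easy to minimize. Define

$$\mathbf s_j:=\frac{\mathbf a_j+\mathbf b_j}{\sqrt2},\qquad \mathbf d_j:=\frac{\mathbf a_j-\mathbf b_j}{\sqrt2},\qquad \mathbf d_{m+1}:=\mathbf 0,$$

and let $h_j$ be the distance from $\mathbf s_j$ to the span of $\mathbf d_{j+1}$.

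**Theorem 3** *Let $k\ge2$.*

*(a) Every stationary point of $f$ is a global minimizer or has a Hessian with a negative eigenvalue.*

*(b) There is an absolute constant $K$ with the following property. Suppose that the start satisfies Assumption 1 and has $h:=\min_jh_j>0$. For $0<\varepsilon\le1$, gradient descent on $f$ with stepsize $\varepsilon n^{-K}$ satisfies $f(\mathbf V_t)-f^*\le\varepsilon|f^*|$ for all $t\ge n^{2K}\varepsilon^{-2}\ln(1/h)$.*

A small start thus costs gradient descent only a logarithmic factor.

## 5. APPLICATIONS

We first evaluate the bound at practical problem sizes and then consider random initialization.

### 5.1. Classification and Regression

The FM experiment of [3] uses rank $64$ on a dataset with $123$ features and $32{,}561$ samples. Our dataset with $n=122$ has $29{,}281$ samples, and $t_0=6$. Under Assumptions 1 and 2, cyclic training on it needs more than $2^{2^{54}}$ passes to reach (7), at every rank. Already for $n=26$ and $N=1{,}249$, it needs more than $2^{64}$ passes. The accuracy demanded is only polynomial, since $F(\mathbf 0)-F^*\ge1/(10n^2)$ by Lemma 1.

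For the squared loss, replacing the labels of all linking samples by $0$ changes $F$ by a constant. The resulting data are fitted exactly when all latent vectors equal one unit vector. Here $F^*\le0.1/N$. The proof of Theorem 1 gives $F>0.3/N$ throughout the passes counted there, so the objective stays above three times its minimum.

### 5.2. Random Initialization

Theorems 1 and 3 apply simultaneously to a small Gaussian start.

**Corollary 1** *Let $k\ge2$, and draw the initial vectors independently from $\mathcal N(\mathbf 0,n^{-4}k^{-1}\mathbf I)$. With probability $1-O(1/n)$, gradient descent with the stepsize of Theorem 3 for $\varepsilon=1/2$ reaches (7) in $n^{O(1)}$ iterations, while every admissible cyclic run obeys (10).*

## 6. CONCLUSIONS

On an explicit FM problem with a small initialization, alternating training needs doubly exponentially many passes. This holds for one DA-BFGS iteration per visit, for exact minimization, and for every accuracy in between. For rank at least two, gradient descent from a small random start solves the same problem in polynomially many iterations with high probability. A polynomial worst-case guarantee therefore cannot come from solving the inner problems more accurately.

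The example uses signed features and an exact symmetry of the data, and it makes no prediction about typical datasets. The lower bound does not cover damped or randomly perturbed updates, or quasi-Newton corrections carried over between visits. Skipped visits are covered only in the range of Proposition 1.

## 7. APPENDIX: PROOFS

We write $O^*(z)$ for a quantity bounded in norm by $n^cz$, where $c$ is an absolute constant. We also write $g_j:=\partial E/\partial X_j$.

### 7.1. Proof of Lemma 1

By (3), $f\ge-\frac32+\frac\lambda2\|\mathbf V\|^2$. This gives the lower bound on $f^*$ and the last claim. If all latent vectors equal one unit vector, then $f=\psi(1)-1+\lambda m\le-\frac25$.

Let $|w|\le\frac13$. By (3), the function $\psi(t)-wt$ has a minimizer in $[-1,1]$, where $\psi(t)\ge t^2/6$. Hence $\psi(t)\ge wt-\frac32w^2$ for all $t$. Convexity and the choice $w=1/(2R)$ give

$$R\sum_\pm\psi(X_j-X_{j+1}\pm C_j)\ge2R\,\psi(X_j-X_{j+1})\ge X_j-X_{j+1}-\frac3{4R}.$$

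Summing over $j$ in (6) yields $f\ge-X_m-\frac3{16}$.

If all norms are at most $\sigma=1/(100m)$, every linking score has magnitude at most $6\sigma^2$. Then

$$f\le\tfrac12\sigma^4+\sigma^2+36Rm\sigma^4+\lambda m\sigma^2<\tfrac12 .\qquad∎$$

### 7.2. Proof of Lemma 2

Let $\mathbf v$ be the visited vector and $\mathbf w$ the other vector of its pair. Put

$$\varrho:=ru_j,\qquad q:=r\max\{u_{j-1},u_j,u_{j+1}\},\qquad \theta:=20Rq^2/\lambda .$$

The claim (9) reads $\|\mathbf v^+\|\le5\theta\varrho$.

Pair $j$ belongs to at most two links. Since $\psi$ is even, each link contributes to $\varphi$ a term of the form

$$R\sum_\pm\psi\big(\xi-\mathbf w^T\mathbf v\pm\mathbf z^T(\mathbf v+\iota\mathbf w)\big),\qquad \iota\in\{-1,1\}.$$

Here $\xi$ is the inner product of the two vectors of the neighboring pair, and $\mathbf z$ is their sum or difference. Thus $|\xi|\le q^2$ and $\|\mathbf z\|\le2q$.

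The Hessian of this term is positive semidefinite. Its norm is at most $R\sum_\pm\|\mathbf w\pm\mathbf z\|^2\le10Rq^2$. With $\zeta:=\iota\mathbf z^T\mathbf w$, its gradient at the origin is

$$-R\big[\psi'(\xi+\zeta)+\psi'(\xi-\zeta)\big]\mathbf w+R\big[\psi'(\xi+\zeta)-\psi'(\xi-\zeta)\big]\mathbf z .$$

Since $\psi'$ is odd and $1$-Lipschitz, the two brackets have magnitude at most $2|\xi|$ and $2|\zeta|$, respectively. This gradient therefore has norm at most $10Rq^2\varrho$. Adding the links and the regularizer, we obtain

$$\lambda\mathbf I\preceq\nabla^2\varphi\preceq\lambda(1+\theta)\mathbf I\ \text{ everywhere},\qquad \|\nabla\varphi(\mathbf 0)\|\le\lambda\theta\varrho . \tag{11}$$

*Case $\theta\ge1/2$.* From (11), $\|\mathbf v\|\le\varrho$ and $\varphi(\mathbf v^+)\le\varphi(\mathbf v)$, we get

$$\tfrac\lambda2\|\mathbf v^+\|^2-\lambda\theta\varrho\|\mathbf v^+\|\le\varphi(\mathbf v)-\varphi(\mathbf 0)\le\lambda\theta\varrho^2+\tfrac\lambda2(1+\theta)\varrho^2 .$$

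Thus $(\|\mathbf v^+\|-\theta\varrho)^2\le(1+3\theta+\theta^2)\varrho^2$. It follows that $\|\mathbf v^+\|\le(1+3\theta)\varrho\le5\theta\varrho$.

*Case $\theta<1/2$.* Either choice of $\mathbf B$ has its spectrum in $[\lambda,\lambda(1+\theta)]$. Hence $\lambda\|\mathbf p\|^2\le-\nabla\varphi(\mathbf v)^T\mathbf p$, and

$$\varphi(\mathbf v+\mathbf p)\le\varphi(\mathbf v)+\tfrac{1-\theta}2\,\nabla\varphi(\mathbf v)^T\mathbf p .$$

Since $c_1\le1/4$, the unit step is accepted.

Let $\mathbf v^*$ minimize $\varphi$. By (11), $\|\mathbf v^*\|\le\theta\varrho$. Let $\mathbf H$ be the average Hessian on the segment from $\mathbf v^*$ to $\mathbf v$. Then

$$\tilde{\mathbf v}-\mathbf v^*=\mathbf B^{-1}(\mathbf B-\mathbf H)(\mathbf v-\mathbf v^*),$$

so $\|\tilde{\mathbf v}-\mathbf v^*\|\le\theta(1+\theta)\varrho$. Admissibility and (11) give $\|\mathbf v^+-\mathbf v^*\|\le\sqrt{1+\theta}\,\|\tilde{\mathbf v}-\mathbf v^*\|$. Therefore

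$$\|\mathbf v^+\|\le\theta\varrho\big(1+(1+\theta)^{3/2}\big)\le3\theta\varrho .\qquad∎$$

### 7.3. Proof of Lemma 3

By (8) and (9), a pass multiplies $u_j$ by at most $\Gamma^2$. Hence $u_j\le\omega:=\Gamma^{-2T}$ throughout the $T$ passes.

As long as $M_{j+1}\le\omega$, a visit to a pair $i>j$ returns a vector with $\|\mathbf v^+\|/r\le\omega^2M_{j+1}$. So $M_{j+1}$ never increases during these passes. Every vector is visited in every pass, so each pass multiplies $M_{j+1}$ by at most $\omega^2$. At the end, $M_{j+1}\le\omega^{2T}=\Gamma^{-4T^2}$. ∎

### 7.4. Proof of Theorem 1

While $u_m\le1$, Lemma 1 gives

$$f\ge-\tfrac3{16}-r^2>-\tfrac15\ge f^*/2. \tag{12}$$

Suppose that $M_J\le\Gamma^{-8}$ at the start of some pass, where $2\le J\le m$. Apply Lemma 3 successively for $j=J,\dots,m$ with $T=2^{2^{j-J}}$. This shows that $u_m\le1$ during at least the next $2^{2^{m-J}}$ passes. Part (c) follows with $J=2$.

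For (a) and (b) we must also control the first passes. Say that a pass *shields* an index $i<m$ if it visits both vectors of pair $i+1$ before either vector of pair $i$. Suppose that $M_i\le\omega\le1$ at the start of such a pass. By induction over the visits, every visit to a pair beyond $i$ has all three sizes in (9) at most $\omega$. Thus $M_{i+1}\le\omega$ throughout the pass, and $M_{i+1}\le\omega^3$ at its end.

The cyclic order shields every index. Moreover, $t_0+1\le m$ for $m\ge7$. Using the index $i=t$ in pass $t$, we find that $u_m\le1$ during the first $t_0$ passes. At their end,

$$M_{t_0+1}\le(2/3)^{3^{t_0}}\le\Gamma^{-8}.$$

Part (a) follows with $J=t_0+1$.

For (b), put $w=\lceil\sqrt m\rceil$ and $j_t=1+2wt$. For large $m$ we have $j_{t_0}\le m$. In pass $t+1$, each of the indices $j_t,j_t+2,\dots,j_t+2w-2$ is shielded with probability $1/6$. These $w$ events concern disjoint sets of features, so they are independent. With probability at least $1-t_0(5/6)^w$, one of them occurs in each of the first $t_0$ passes. The preceding argument then applies with $J=j_{t_0}=o(n)$. ∎

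### 7.5. Proof of Theorem 2

The lower bound is (10). We prove that $T_{1/2}\le n^{O(2^m)}$.

*Step 1: scalar form.* For the squared loss, $E=Q(X)+R\sum_jC_j^2$, where

$$Q(X)=\tfrac12X_1^2-X_1+R\sum_{j<m}(X_j-X_{j+1})^2=:\tfrac12X^T\mathbf AX-X_1 .$$

The matrix $\mathbf A$ is tridiagonal and diagonally dominant, with $A_{jj}\le4R$. The Cauchy–Schwarz inequality gives $X^T\mathbf AX\ge\frac89X_j^2$ for every $j$. Hence $\mathbf A\succeq\frac8{9m}\mathbf I$.

Suppose that both vectors of each pair are positive multiples of their initial direction. If the terms $C_j^2$ are dropped, the minimizer in a visit is a multiple of the other vector of the pair. The dropped terms vanish there, so it is also the true minimizer. If the other vector has length $z$, the new vector has length

$$z^+=\frac{G_j\,z}{\lambda+A_{jj}z^2}. \tag{13}$$

Here $G_1:=1+2RX_2$ and $G_j:=2R(X_{j-1}+X_{j+1})$ for $j\ge2$, with $X_{m+1}:=0$. Since $G_j>0$, the assumed form is preserved. Write $\alpha_j,\beta_j$ for the lengths of $\mathbf a_j,\mathbf b_j$.

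*Step 2: reference points.* For $0\le j\le m$, let $X^{(j)}$ minimize $Q(X)+\lambda\sum_iX_i$ over the real vectors supported on $\{1,\dots,j\}$. Let $f_j$ be the minimum value. Since $\frac12\|\mathbf V\|^2\ge\sum_iX_i$, we have $f_m\le f^*$.

Fix $j<m$. At $X^{(j)}$, put $I_0=1-X_1$ and $I_i=2R(X_i-X_{i+1})$. Optimality gives $I_i=I_0-i\lambda$ for $i\le j$. Therefore

$$1=I_0+\frac1{2R}\sum_{i=1}^jI_i\le\Big(1+\frac j{2R}\Big)I_0 .$$

It follows that $G_{j+1}=I_j\ge\frac89-\frac1{10}>\frac34$ at $X^{(j)}$. Minimizing over coordinate $j+1$ now gives

$$f_{j+1}\le f_j-\frac{(G_{j+1}-\lambda)^2}{8R}\le f_j-\frac1{128m}. \tag{14}$$

*Step 3: quiet passes.* Let $\eta=n^{-K'}$ for a sufficiently large absolute constant $K'$. Call a pass *quiet* if it lowers $f$ by at most $\eta^4$. By Lemma 1, at most $Z:=2\eta^{-4}$ passes are not quiet.

In a quiet pass, strong convexity shows that every vector moves by $O^*(\eta^2)$. The gradient in each vector vanishes just after its visit, and $\nabla f$ is $O^*(1)$-Lipschitz on the ball $\|\mathbf V\|^2\le4/\lambda$. Hence $\nabla f=O^*(\eta^2)$ at the start of the pass. Its components are $g_i\beta_i+\lambda\alpha_i$ and $g_i\alpha_i+\lambda\beta_i$, so

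$$(\lambda+g_i)(\alpha_i+\beta_i)=O^*(\eta^2),\qquad(\lambda-g_i)(\alpha_i-\beta_i)=O^*(\eta^2).$$

Let $S$ be the set of indices with $\alpha_i+\beta_i>\eta$ at the start of the pass. For $i\in S$ we obtain $g_i=-\lambda+O^*(\eta)$ and $\alpha_i-\beta_i=O^*(\eta^2)$. In particular, $\alpha_i,\beta_i\ge\eta/3$ throughout the pass. For $i\notin S$ we have $0<X_i\le\eta^2$.

Suppose that a maximal interval $U$ of $S$ does not contain $1$. The submatrix $\mathbf A_{UU}$ has nonnegative column sums, so $\sum_{i\in U}g_i\ge-O^*(\eta^2)$. This contradicts $g_i=-\lambda+O^*(\eta)$. Thus $S=\{1,\dots,j\}$ for some $0\le j\le m$, which we call the *level* of the pass.

The lower bound on $\mathbf A$ gives $X=X^{(j)}+O^*(\eta)$, and hence $f=f_j+O^*(\eta)$. This has three consequences.

- By (14) and the monotonicity of $f$, the levels of successive quiet passes never decrease.
- In a quiet pass of level $j<m$, both visits to pair $j+1$ have $G_{j+1}\ge\frac12$ and a denominator of at most $2\lambda$ in (13). They therefore satisfy $z^+\ge5z$.
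- A quiet pass of level $m$ has $f\le f^*+O^*(\eta)<f^*/2$.

*Step 4: counting.* Let $P_j$ be the number of quiet passes of level below $j$. Let $L_j$ be the supremum of $\max\{0,-\ln\alpha_j,-\ln\beta_j\}$ over the run. Set $P_0=L_0=0$. We bound these quantities by induction on $j$.

The successive lengths computed in pair $j+1$ form a single sequence $z$ governed by (13). We have $G_{j+1}\ge e^{-2L_j}$, and the denominator in (13) is $O^*(1)$. So any pass raises $\ln(1/z)$ by at most $W:=4L_j+O(\ln n)$.

At most $Z+P_j$ passes are either not quiet or of level below $j$. A quiet pass of level $j$ lowers $\ln(1/z)$ by at least $1$. Quiet passes of higher level come after all those of level $j$, and they have $z\ge\eta/3$. Finally, $\ln(1/z)$ starts at $O(\ln n)$ and is always at least $-O(\ln n)$. Together these facts give

$$\max\{L_{j+1},\,P_{j+1}-P_j\}\le O(\ln n)+(Z+P_j)W .$$

For large $K'$, the number $Z$ exceeds all the $O(\ln n)$ terms. Then $Y_j:=Z+P_j+L_j$ satisfies $Y_{j+1}\le11Y_j^2$, so $11Y_m\le(11Z)^{2^m}$. All but at most $Y_m$ passes are quiet of level $m$. Hence $T_{1/2}\le Y_m+1\le n^{O(2^m)}$. ∎

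### 7.6. Proof of Proposition 1

We use the notation of Section 7.2. The first two visits are to pair $m$. In both we have $\varrho\le q\le\sigma$ and $\theta\le0.08$. By (11), the gradient has norm at least $\lambda\sigma/2-\lambda\theta\sigma>\mathrm{tol}$. Neither visit is skipped, and by (9) both vectors end with norm at most $\sigma^3/r^2$.

Since $f$ never increases, (8) remains valid and gives $\theta\le\Gamma/5$. By (11), every later gradient in pair $m$ has norm at most $\lambda(1+2\theta)\sigma^3/r^2\le\mathrm{tol}$. This pair is never changed again, so (12) holds forever. ∎

### 7.7. Proof of Theorem 3

The change of variables to $(\mathbf s_j,\mathbf d_j)$ is orthogonal, and

$$X_j=\tfrac12\big(\|\mathbf s_j\|^2-\|\mathbf d_j\|^2\big),\qquad C_j=2\mathbf s_j^T\mathbf d_{j+1}.$$

By (3), $\partial E/\partial C_j=\nu_jC_j$ for some $\nu_j\in[0,2R]$ depending on the point. For $j<m$,

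$$\nabla_{\mathbf s_j}f=(\lambda+g_j)\mathbf s_j+2\nu_jC_j\mathbf d_{j+1},\qquad \nabla_{\mathbf d_{j+1}}f=(\lambda-g_{j+1})\mathbf d_{j+1}+2\nu_jC_j\mathbf s_j. \tag{15}$$

The first formula also holds for $j=m$, without its last term.

Since $\psi$ is convex and even, $f(\mathbf V)\ge E(|X|,0)+\lambda\sum_j|X_j|$. Equality holds when $\mathbf a_j=\mathbf b_j$ for all $j$. Hence

$$f^*=E(X^*,0)+\lambda\sum_jX_j^*$$

for some $X^*\ge0$, and $\lambda\sum_jX_j^*\le\frac32$ by (3). The function $E$ is convex, while $X$ and $C$ are quadratic forms in $\mathbf V$. The gradient inequality and Euler's identity therefore give

$$f(\mathbf V)-f^*\le\tfrac12\langle\nabla f(\mathbf V),\mathbf V\rangle-\sum_jX_j^*(\lambda+g_j). \tag{16}$$

*(a)* We adapt the standard argument for rank-deficient factorizations [16]. At a stationary point that is not optimal, (16) gives an index $j$ with $\lambda+g_j<0$. By (15), $\mathbf s_j$ lies in the span of $\mathbf d_{j+1}$. Choose a unit vector $\mathbf z$ orthogonal to this span. Adding $t\mathbf z$ to $\mathbf s_j$ raises $X_j$ by $t^2/2$ and $\|\mathbf V\|^2$ by $t^2$, and leaves $C$ unchanged. The second derivative of $f$ in this direction is $\lambda+g_j<0$.

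*(b)* Let $\tau=\varepsilon n^{-K}$. On the ball $\|\mathbf V\|\le1+2/\sqrt\lambda$, the quantities $\nabla f$, $\nabla^2f$, $g_j$ and $C_j$ are $O^*(1)$. For large $K$, the descent lemma and Lemma 1 show inductively that $f$ never increases and that $\|\mathbf V_t\|^2\le4/\lambda$.

Fix $j$ with $\mathbf d_{j+1}\ne\mathbf 0$, and abbreviate $\mathbf s=\mathbf s_j$ and $\mathbf d=\mathbf d_{j+1}$. Put

$$\pi_1=1-\tau(\lambda+g_j),\qquad \pi_2=1-\tau(\lambda-g_{j+1}),\qquad \delta=2\tau\nu_jC_j .$$

One step gives

$$\mathbf s^+=\pi_1\mathbf s-\delta\mathbf d,\qquad \mathbf d^+=\pi_2\mathbf d-\delta\mathbf s=(\pi_2\mathbf I-4\tau\nu_j\mathbf s\mathbf s^T)\mathbf d .$$

For large $K$ we have $0<\|\mathbf d^+\|\le\pi_2\|\mathbf d\|$. The area of the parallelogram spanned by $\mathbf s$ and $\mathbf d$ is multiplied by $\pi_1\pi_2-\delta^2$. Since $h_j$ is this area divided by $\|\mathbf d\|$, we get $h_j^+\ge(\pi_1-\delta^2/\pi_2)h_j$. If instead $\mathbf d_{j+1}=\mathbf 0$, then it stays zero and $h_j^+=\pi_1h_j$. In both cases,

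$$\ln h_j^+\ge\ln h_j-\tau(\lambda+g_j)-O^*(\tau^2). \tag{17}$$

Consider the potential

$$\Phi:=\tfrac14\|\mathbf V\|^2-\sum_jX_j^*\ln h_j .$$

It is a variant of the relative entropy used to analyze gradient descent on squared parameters [17], with $h_j$ replacing $\|\mathbf s_j\|$ to absorb the cross terms. By (16) and (17),

$$\Phi^+\le\Phi-\tau(f-f^*)+O^*(\tau^2).$$

Initially $\Phi=O^*(\ln(1/h))$. At all times $\Phi\ge-O^*(1)$, because $h_j\le\|\mathbf V\|$. Summing over $t$ steps and using the monotonicity of $f$ gives

$$f(\mathbf V_t)-f^*=O^*\!\left(\frac{\ln(1/h)}{\tau t}+\tau\right).$$

For the stated values of $t$, both terms in parentheses are at most $\varepsilon n^{-K}$. Since $|f^*|\ge\frac25$, the claim follows for large $K$. ∎

### 7.8. Proof of Corollary 1

By Markov's inequality and a union bound, Assumption 1 fails with probability $O(1/n)$.

The vectors $\mathbf s_j$ and $\mathbf d_{j+1}$ are independent. Hence $kn^4h_j^2$ has a chi-squared distribution with $d\in\{k-1,k\}$ degrees of freedom. The Chernoff bound gives $\Pr(\chi_d^2\le dx)\le(ex)^{d/2}$ for $0<x<1$. Taking $x=2n^{-4}$ and using $k\le2d$, we get $\Pr(h_j<n^{-4})=O(n^{-2})$.

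Thus $h\ge n^{-4}$ with probability $1-O(1/n)$, and Theorems 1(a) and 3(b) apply. ∎

## 8. REFERENCES

[1] S. Rendle, "Factorization machines," in *Proc. IEEE ICDM*, 2010, pp. 995–1000.

[2] S. Rendle, "Factorization machines with libFM," *ACM Trans. Intell. Syst. Technol.*, vol. 3, no. 3, 2012.

[3] A. Mokhtari and A. Ingber, "A diagonal-augmented quasi-Newton method with application to factorization machines," in *Proc. IEEE ICASSP*, 2017.

[4] M. Blondel, M. Ishihata, A. Fujino, and N. Ueda, "Polynomial networks and factorization machines: New insights and efficient training algorithms," arXiv:1607.08810, 2016.

[5] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imaging Sci.*, vol. 6, no. 3, 2013.

[6] M. Lin and J. Ye, "A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing," arXiv:1608.05995, 2016.

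[7] M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu, and R. Jin, "Which factorization machine modeling is better: A theoretical answer with optimal guarantee," arXiv:1901.11149, 2019.

[8] M. Blondel, A. Fujino, and N. Ueda, "Convex factorization machines," in *Proc. ECML PKDD*, 2015.

[9] M. Yamada et al., "Convex factorization machine for regression," arXiv:1507.01073, 2015.

[10] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279, 2021.

[11] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712, 2016.

[12] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Advances in Neural Information Processing Systems*, 2017.

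[13] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Mathematical Programming*, vol. 201, 2023.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[15] P. D. Hoff, "Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization," *Computational Statistics & Data Analysis*, vol. 115, 2017.

[16] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, no. 5, 2010.

[17] E. Amid and M. K. Warmuth, "Winnowing with gradient descent," in *Proc. COLT*, 2020.
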